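\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\di}{\mathrm{d}}

\title{Sharp bounds on the optimal dual solutions of the generalized moment problem and its relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halaseh, Magron and Skomra proved that a relative interior condition yields optimal solutions for the dual of the generalized moment problem and for all its sum-of-squares strengthenings. We determine how large these solutions must be. Fix a support set of dimension $r\ge1$ that satisfies their hypotheses and is described by integer polynomials. Consider instances with $m$ moment constraints, degree at most $d$ and integer data of $\tau$ bits. For $2\le m\le cd^r$ and $\tau\ge d^C$, the logarithm of the norm of the smallest optimal dual solution lies, in the worst case, between $\tau(cd^r/m)^{m-1}$ and $\tau(Cd^r/m)^{m-1}$, at every relaxation order. The constants depend only on the support set and its description. The worst case is thus $\Theta(\tau d^{r(m-1)})$ for fixed $m\ge2$, and we show that it is $\tau2^{\Theta(d^r)}$ when $m$ is unrestricted. Bounds of the same order govern the margin of strict feasibility. For unrestricted $m$, the lower bound persists with an affine objective and a constant additive error.
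\end{abstract}

\section{Introduction, notation, and problem statement}

Let $X=\{x\in\R^n\mid p_l(x)=0,\ g_j(x)\ge0\text{ for all }l,j\}$ be compact. Given $f,h_1,\dots,h_m\in\R[x]$ with $h_1\equiv1$, and $b\in\R^m$, the generalized moment problem (GMP) and its dual are
\begin{gather}
\inf\Big\{\int f\,\di\mu:\ \int h_i\,\di\mu=b_i\ (1\le i\le m),\ \mu\in\mathcal M_+(X)\Big\},\tag{GMP-P}\\
\sup\Big\{b\cdot\lambda:\ f-\sum_i\lambda_ih_i\ge0\text{ on }X,\ \lambda\in\R^m\Big\}.\tag{GMP-D}\label{D}
\end{gather}
Here $\mathcal M_+(X)$ is the cone of finite nonnegative Borel measures on $X$. The vectors $b$ that admit a feasible measure form the closed convex cone $K$ generated by $h(X)$, where $h=(h_1,\dots,h_m)$.

Let $\mathcal C_t$ consist of the polynomials $\sigma_0+\sum\sigma_jg_j+\sum k_lp_l$ in which the $\sigma_j$ are sums of squares (SOS) and every summand has degree at most $2t$. Let $t_{\min}$ be the least $t$ such that $2t$ bounds the degrees of all $f,h_i,g_j,p_l$. The strengthening of order $t\ge t_{\min}$ is
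\begin{equation}\tag{SOS$_t$}\label{Dt}
\sup\Big\{b\cdot\lambda:\ f-\sum_i\lambda_ih_i\in\mathcal C_t\Big\}.
\end{equation}
We call \eqref{D} and the programs \eqref{Dt} the \emph{dual programs}. A \emph{feasible functional} of order $t$ is a linear form $L$ on $\R[x]_{2t}$ that is nonnegative on $\mathcal C_t$ and satisfies $L(h_i)=b_i$ for all $i$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The $p_l$ and $g_j$ have integer coefficients, $g_1=R-\|x\|_2^2$, and $r:=\dim X\ge1$. Moreover, one of the following holds.
\begin{enumerate}[(i)]
\item The $p_l$ form a graded lexicographic Gr\"obner basis of a real radical ideal, $g_1$ is the only inequality, and $g_1>0$ on the real zero set of the $p_l$.
\item There are no equations, and $X$ has nonempty interior.
\end{enumerate}
\end{assumption}

Halaseh, Magron and Skomra \cite[Theorems 1.1 and 1.3]{HMS} show that every dual program attains its value if $b\in\relint K$. Their proof bounds an optimal $\lambda$ in terms of the inverse distance from $b$ to the relative boundary of $K$, and leaves this distance unquantified. We ask for the best bound in terms of the input.

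We will use three further known facts.
\begin{enumerate}[(F1)]
\item If $b\in K$ and $b_1>0$, the value of \eqref{Dt} is the infimum of $L(f)$ over the feasible functionals of order $t$ (\cite[Proposition 6]{Tacchi}; see \cite[Proposition 1.4]{HMS}).
\item Feasible functionals satisfy $|L(x^\alpha)|\le b_1R^{|\alpha|/2}$ \cite[Lemma 17]{GPS}.
\item A polynomial of degree at most $2t$ that vanishes on $X$ lies in $\mathcal C_t\cap-\mathcal C_t$. In case (i) this follows from the real Nullstellensatz and \cite[Lemma 2.1]{HMS}.
\end{enumerate}

Logarithms are binary, $\|\lambda\|$ is the maximum norm, and $\|P\|_1$ is the sum of the absolute values of the coefficients of a polynomial $P$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $X$ and its description. They may differ between statements.

\subsection{Contributions}

Let $m\ge2$ and $d,\tau\ge1$ be integers. An instance with $m$ constraints has \emph{type} $(m,d,\tau)$ if $b\in\relint K$, the polynomials $f,h_i$ have degree at most $d$, and their coefficients and the $b_i$ are integers of absolute value at most $2^\tau$. Our first result makes attainment and strict feasibility effective.

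\begin{theorem}\label{th:upper}
Consider an instance of type $(m,d,\tau)$. The following hold with $U=(\tau+d)2^{Cd^r}$ and, if $m\le d^r$, also with $U=(\tau+d)(Cd^r/m)^{m-1}$.
\begin{enumerate}[(i)]
\item Every dual program has an optimal solution with $\|\lambda\|\le2^U$.
\item For every probability measure $\mu_0$ on $X$, some feasible measure satisfies $\mu\ge2^{-U}\mu_0$.
\end{enumerate}
\end{theorem}

Our main result is that both conclusions are optimal on every $X$, up to the value of $C$, when $\tau$ is polynomially large in $d$.

\begin{theorem}\label{th:lower}
Let $c=(16r)^{-r}/96$, $2\le m\le cd^r$ and $\tau\ge d^C$. Put $E=\tau(cd^r/m)^{m-1}$. There is an instance of type $(m,d,\tau)$ with $b=(1,0,\dots,0)\in\inte K$ and the following properties.
\begin{enumerate}[(i)]
\item Every optimal solution of every dual program has $\|\lambda\|\ge2^E$.
\item We have $\deg f\le t_{\min}$ and $\max_X|f|\ge1$, but $L(f^2)\le2^{-E}$ for every feasible functional of every order.
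\end{enumerate}
\end{theorem}

One could hope that large multipliers are needed only for exact optimality. The last result rules this out.

\begin{theorem}\label{th:approx}
There is an affine function $f$, depending only on $X$, with the following property. For all $d\ge C$ and $\tau\ge d^C$, there are $m\le d^r$ and an instance of type $(m,d,\tau)$ with objective $f$ and $b_1=1$, in which all dual programs have the same value, and every feasible $\lambda$ whose objective is within $2/5$ of this value satisfies $\log\|\lambda\|\ge\tau2^{cd^r}$.
\end{theorem}

\paragraph{Significance of the bounds}
For $m=1$, which is polynomial optimization, the optimal multiplier is at most $2^{O(\tau+d)}$ in absolute value. Each further moment constraint multiplies the worst-case number of digits by a factor of order $d^r/m$. This happens on a fixed support set, even on an interval, and raising the relaxation order does not help. Theorem \ref{th:lower}(ii) applies in particular to the Slater points that \cite{HMS} obtains from exponential densities, whatever the reference measure.

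\subsection{Related works and methodology}

\paragraph{Large solutions of semidefinite programs}
Khachiyan's repeated squaring example has only doubly exponential solutions; see Pataki and Touzov \cite{PT}. O'Donnell \cite{OD} and Raghavendra and Weitz \cite{RW} found the same behavior for SOS certificates, with a growing number of variables. Cibulka, Matou\v sek and Pat\'ak \cite{CMP} found it in three-monotone interpolation, where a growing number of univariate quadratics are constrained in sign. Conditions that ensure small certificates are given in \cite{RW,GPS,DP}. We are not aware of earlier matching bounds in $m$, $d$ and $\tau$ for the GMP.

\paragraph{Separation bounds}
For $m=2$, the distance from $b$ to the boundary of $K$ is determined by the extrema of one polynomial on $X$. Separation bounds for such extrema are due to Jeronimo, Perrucci and Tsigaridas \cite{JPT}. For general $m$, quantifier elimination \cite[Chapter 14]{BPR} gives $\log\|\lambda\|\le\tau d^{O(nm)}$, and hence $\tau2^{O(d^r\log d)}$ once redundant constraints are removed. Theorem \ref{th:upper} gives the exact exponent $r(m-1)$ and removes the logarithm. Its proof uses the deformation technique of \cite{BPR,JPT}. We keep the deformation invariant under permutations of the atoms of a measure, which gains a factorial.

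\paragraph{The constructions}
For Theorem \ref{th:lower}, we place one link of a Khachiyan-type chain at each of $m-1$ points. A link uses the curve $y_{i+1}=y_i^D$, familiar from examples for \L ojasiewicz inequalities \cite{Kollar}. For Theorem \ref{th:approx}, we encode a sequence of multiplications in the square of a single polynomial. Arithmetic was encoded in general semidefinite programs by Tarasov and Vyalyi \cite{TV}, and identity \eqref{eq:Q} is in the spirit of Reznick's sums of binomial squares \cite{Reznick}.

\subsection{Paper guide}
Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:approx} prove Theorems \ref{th:upper}, \ref{th:lower} and \ref{th:approx}, respectively. Section \ref{sec:apps} specializes them to balls and products of spheres, and Section \ref{sec:concl} lists open questions.

\section{The upper bound}\label{sec:upper}

We begin with a separation bound that improves in the presence of symmetry.

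\begin{lemma}\label{le:sep}
Let $\Phi\in\Z[y_0,\dots,y_N]$ satisfy $\Phi\ge(\|y\|_2^2-R')^2$ on $\R^{N+1}$ for some $R'$. Suppose that its real zero set $Z$ is nonempty and that $s^*:=\max_Zy_0>0$. Let $D_0,\dots,D_N$ be positive even integers with $\sum_i\alpha_i/D_i\le1/2$ for every monomial $y^\alpha$ of $\Phi$. Let $\Gamma$ be a group of permutations of $y_1,\dots,y_N$ that preserves $\Phi$ and the $D_i$, and acts freely on $\{y\in Z\mid y_0=s^*\}$. Then
\[
\log\frac1{s^*}\le\frac{D_0\cdots D_N}{|\Gamma|}\log\big(2+\deg(\Phi)\|\Phi\|_1\big).
\]
\end{lemma}

\begin{proof}
Put $A=1+\deg(\Phi)\|\Phi\|_1$, $\Delta=\prod_i(D_i-1)$ and
\[
\Psi_T=\sum_iy_i^{D_i}/D_i+T^2\Phi-Ty_0 .
\]
Give $y_i$ the weight $1/D_i$, and take a monomial order that refines the weighted degree. The leading term of $\partial_i\Psi_T$ is $y_i^{D_i-1}$. These terms are monic and pairwise coprime. Hence the partial derivatives form a Gr\"obner basis for every complex $T$, the quotient algebra has dimension $\Delta$, and multiplication by $y_0$ has a matrix with entries in $\Z[T]$. Let $\chi(T,S)\in\Z[T,S]$ be its characteristic polynomial. By Stickelberger's theorem \cite[Chapter 4]{BPR}, $\chi(T,S)$ is the product of $S-y_0$ over the complex critical points $y$ of $\Psi_T$, counted with multiplicity. Let $\chi_0\in\Z[S]\setminus\{0\}$ be the leading coefficient of $\chi$ with respect to $T$.

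Suppose that $|T|=1$. Let $y$ be a critical point and $\rho=\max_i|y_i|^{D_i}$. If $\rho\ge1$, the equation $y_i\partial_i\Psi_T=0$ at a maximizing index gives $\rho\le A\rho^{1/2}$. Thus $|y_0|\le A$ in all cases. By Cauchy's estimate in $T$,
\begin{equation}\label{eq:chi}
|\chi_0(S)|\le(1+A)^\Delta\qquad\text{for }|S|=1.
\end{equation}

Now let $T\to+\infty$, and let $y(T)$ minimize $\Psi_T$ on $\R^{N+1}$. Comparison with a maximizer of $y_0$ on $Z$ gives
\[
T\Phi(y(T))-y_0(T)\le-s^*+o(1).
\]
So $y(T)$ is bounded, and along a subsequence it converges to a point of $Z$ with $y_0=s^*$. That point has trivial stabilizer, so eventually $y(T)$ does too. Its orbit consists of $|\Gamma|$ critical points with the same coordinate $y_0$. Therefore $\partial_S^j\chi(T,y_0(T))=0$ for $j<|\Gamma|$. Dividing by $T^{\deg_T\chi}$ and passing to the limit, we find that $s^*$ is a root of $\chi_0$ of multiplicity at least $|\Gamma|$.

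After dividing $\chi_0$ by a power of $S$, we may assume that $|\chi_0(0)|\ge1$. Jensen's formula and \eqref{eq:chi} then give $(1/s^*)^{|\Gamma|}\le(1+A)^\Delta$.
\end{proof}

\begin{proposition}\label{pr:margin}
Consider an instance of type $(m,d,\tau)$ in which the $h_i$ are linearly independent as functions on $X$. Let $\varrho$ be the largest number in $(0,1]$ such that $b\pm\varrho e_i\in K$ for the unit vectors $e_2,\dots,e_m$. Then
\[
\log(1/\varrho)\le(\tau+d)\max_{1\le k\le m-1}(Cd^r)^k/k!.
\]
\end{proposition}

\begin{proof}
Any $r+1$ elements of $\Q[x]$ map $X$ onto a semialgebraic set that is defined over $\Q$ and has empty interior. They are thus algebraically dependent over $\Q$ as functions on $X$. By Noether normalization, after a fixed rational linear change of coordinates, each of $x_{r+1},\dots,x_n$ satisfies on $X$ a fixed monic equation over $\Q[x_1,\dots,x_r]$. Reducing $h_i$ by these equations takes at most $d$ rounds. The result $\tilde h_i$ equals $h_i$ on $X$, and has degree $O(d)$ in $x_1,\dots,x_r$ and degree $O(1)$ in the other variables. Its coefficients have a common denominator $2^{O(d)}$ and numerators bounded by $2^{O(\tau+d)}$. In particular, $m=O(d^r)$.

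Assume that $\varrho<1$. For some $v=\pm e_i$, the number $\varrho$ is the largest $s$ with $b+sv\in K$. Write
\[
b+\varrho v=\sum_{j=1}^kw_j^2\,h(x^{(j)}),\qquad x^{(j)}\in X,
\]
with $k\ge1$ minimal. A supporting hyperplane of $K$ at $b+\varrho v$ contains all $h(x^{(j)})$, so Carath\'eodory's theorem gives $k\le m-1$.

Introduce variables $s,\zeta$ and $k$ blocks $(x^{(j)},w_j,\theta^{(j)})$. Consider the equations
\[
p_l(x^{(j)})=0,\qquad g_l(x^{(j)})=(\theta^{(j)}_l)^2,\qquad\sum_jw_j^2\,\tilde h(x^{(j)})=b+sv,
\]
together with the equation stating that the squares of all variables sum to $R'$. Choose the integer $R'=2^{O(\tau+d)}$ so large that the representation above extends to a solution. Clear denominators, and let $\Phi$ be the sum of the squares of all these equations. Then $\|\Phi\|_1\le2^{O(\tau+d)}$, and the maximum of $s$ on the real zero set of $\Phi$ is $\varrho$. At every maximizer the points $x^{(j)}$ are distinct, by minimality of $k$. Hence the $k!$ permutations of the blocks act freely on the maximizers.

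For an integer $C_1=O(1)$, every monomial of $\Phi$ has degree at most $C_1d$ in the $kr$ variables $x^{(j)}_i$ with $i\le r$, and degree at most $C_1$ in the remaining $O(k)$ variables. Apply Lemma \ref{le:sep} with $y_0=s$, taking $D_i=4C_1d$ for the former variables and $D_i=4C_1$ for the latter. Since $\prod_iD_i\le(Cd^r)^k$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Keep a maximal subfamily of the $h_i$ that contains $h_1$ and is linearly independent on $X$, and give the other constraints zero multipliers. This preserves the feasible measures and the relative interior condition. By (F3), it also preserves the values of the dual programs. Define $\varrho$ for this subfamily, with $\varrho=1$ if only $h_1$ remains.

Let $\lambda$ be optimal for a dual program of the reduced instance; it exists by \cite{HMS}. By (F1), (F2) and weak duality, $|b\cdot\lambda|\le2^{O(\tau+d)}$. For $i\ge2$, integrate $f-\sum_j\lambda_jh_j\ge0$ against measures with moments $b\pm\varrho e_i$. This gives
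\[
\varrho|\lambda_i|\le b_1\max_Xf-b\cdot\lambda .
\]
Recovering $\lambda_1$ from $b\cdot\lambda$, we obtain $\|\lambda\|\le2^{O(\tau+d)}/\varrho$.

Next, let $b'=\int h\,\di\mu_0$. For $\varepsilon=\varrho\,2^{-C(\tau+d)}$, the vector $(b-\varepsilon b')/(1-\varepsilon/b_1)$ has first coordinate $b_1$ and is within $\ell_1$-distance $\varrho$ of $b$. It therefore belongs to $K$. Adding $\varepsilon\mu_0$ to a measure with moments $b-\varepsilon b'$ yields a feasible measure.

Both claims now follow from Proposition \ref{pr:margin}. Indeed, $(Cd^r)^k/k!\le\exp(Cd^r)$ for all $k$. If $m\le d^r$, this quantity increases with $k$ for $k\le m-1$, and $(m-1)!\ge(m/3)^{m-1}$.
\end{proof}

\section{Lower bounds 1: optimal solutions}\label{sec:lower}

Since $\dim X=r$, some coordinate projection of $X$ to $\R^r$ has nonempty interior. After a translation and a scaling, we obtain an affine map $\pi:\R^n\to\R^r$ with integer coefficients such that $\pi(X)\supseteq[-1,1]^r$.

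In this section and the next, $B$ denotes a number of the form $2^{d^{O(1)}}$, which may increase from one occurrence to the next. It never depends on $\tau$. By choosing $C$ large in the hypothesis $\tau\ge d^C$, we may thus assume that $2^\tau$ exceeds any fixed power of $B$.

\subsection{The instance}

Under the hypotheses of Theorem \ref{th:lower}, put
\[
k=m-1,\qquad a=\lceil m^{1/r}\rceil,\qquad D=2\Big\lfloor\frac d{8ra}\Big\rfloor,\qquad N=D^r,\qquad\kappa=\lfloor\tau/2\rfloor .
\]
We have $2\le a\le2m^{1/r}\le d/(8r)$. Hence $D\ge d/(8ra)$ and
\begin{equation}\label{eq:N}
N\ge96\,cd^r/m\ge96 .
\end{equation}
All polynomials will be written in the variables $u=a\pi(x)$, whose range over $X$ contains $[-a,a]^r$. Let
\[
\omega(T)=T(T-1)\cdots(T-a+1),\qquad y_i=\omega(u_i)\quad(1\le i\le r).
\]
For $0\le i<N$ with base-$D$ expansion $i=\sum_l\alpha_lD^{l-1}$, put $v_i=y_1^{\alpha_1}\cdots y_r^{\alpha_r}$. Define also
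\[
v_N=y_r^D,\qquad w_i=v_{i+1}-y_1v_i\quad(0\le i<N),\qquad F=v_N^2+\sum_{i<N}w_i^2 .
\]
On the curve given by $y_l=\theta^{D^{l-1}}$ for $1\le l\le r$, we have
\begin{equation}\label{eq:curve}
v_i=\theta^i,\qquad w_i=0,\qquad F=\theta^{2N}.
\end{equation}
Choose distinct points $z^{(1)},\dots,z^{(m)}\in\{0,\dots,a-1\}^r$. Since $|\omega'|\ge1$ at the roots of $\omega$, the curve has a branch through $z^{(j)}$. This branch is defined for $0\le\theta\le1/B$ and stays within $2\theta$ of $z^{(j)}$ in each coordinate. We call it the $j$th \emph{arc}.

The next lemma separates the arcs to order $D^r$ by polynomials of degree only $O(aD)$.

\begin{lemma}\label{le:ell}
There are $\ell_1,\dots,\ell_m\in\Z[u]$ of degree at most $raD$, with $\|\ell_j\|_1\le B$, such that on the $j$th arc, for $0\le\theta\le1/B$,
\[
\ell_j\ge1/2\qquad\text{and}\qquad|\ell_i|\le B\theta^N\quad(i\ne j).
\]
\end{lemma}

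\begin{proof}
The integer polynomial $\hat\ell_j=\prod_l\omega(u_l)/(u_l-z^{(j)}_l)$ is nonzero at $z^{(j)}$ and vanishes at the other chosen points. Put $J_l=y_l^D-y_{l+1}$ for $l<r$, and $J_r=y_r^D$. Each $J_l$ is $u_l^{aD}$ plus integer terms of lower total degree. Division gives
\[
\hat\ell_j^{\,N}=\ell_j+\sum_lQ_{jl}J_l,
\]
where $\ell_j\in\Z[u]$ has degree less than $aD$ in each variable. If all reducible monomials are reduced simultaneously, the division takes at most $raN$ rounds. Each round multiplies $\|\cdot\|_1$ by at most $2(a!)^D$. Hence $\|\ell_j\|_1,\|Q_{jl}\|_1\le B$.

On every arc, $J_l=0$ for $l<r$ and $J_r=\theta^N$. So $|\ell_i-\hat\ell_i^{\,N}|\le B\theta^N$ there. On the $j$th arc we have $|\hat\ell_i|\le B\theta$ for $i\ne j$, which gives the second inequality because $N\le d^r$. Finally, $\ell_j(z^{(j)})\ge1$ since $N$ is even, and this gives the first.
\end{proof}

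The instance has $b=(1,0,\dots,0)$, $h_1=1$ and
\begin{equation}\label{eq:inst}
\begin{aligned}
h_2&=2^\kappa F\sum_{j=1}^m\ell_j^2-\ell_1^2v_{N-1}^2,\\
h_{j+1}&=\ell_{j-1}^2-\ell_j^2v_{N-1}^2\qquad(2\le j\le k),\\
f&=-\ell_kv_N .
\end{aligned}
\end{equation}
The degrees are at most $4raD\le d$, and the coefficients in $x$ are integers bounded by $2^\kappa B\le2^\tau$. Moreover, $\deg F=2a(r(D-1)+1)>\deg v_{N-1}^2$, so the leading form of the first term of $h_2$ does not cancel. Consequently, all products $\ell_jv_i$ and $\ell_jw_i$ have degree at most $\frac12\deg h_2\le t_{\min}$.

\begin{lemma}\label{le:int}
We have $b\in\inte K$.
\end{lemma}

\begin{proof}
We must show that the origin is interior to the convex hull of $(h_2,\dots,h_m)(X)$. Otherwise, $P=\sum_{j=1}^k\alpha_jh_{j+1}\ge0$ on $X$ for some $\alpha\ne0$. Let $j$ be the largest index with $\alpha_j\ne0$. On the $j$th arc, \eqref{eq:curve} and Lemma \ref{le:ell} give
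\[
P=-\alpha_j\ell_j^2\theta^{2N-2}+o(\theta^{2N-2})\qquad(\theta\to0),
\]
so $\alpha_j<0$. If $j\ge2$, then $P(z^{(j-1)})=\alpha_j\ell_{j-1}(z^{(j-1)})^2<0$. If $j=1$, then $P=\alpha_1h_2$, and $h_2>0$ on the $m$th arc for small $\theta>0$. Both cases contradict $P\ge0$.
\end{proof}

\subsection{Amplification along the chain}

Put $E'=\kappa(N/2)^k$ and $\varphi=2^{-E'/4}$.

\begin{proposition}\label{pr:thin}
Every feasible functional $L$, of any order $t\ge t_{\min}$, satisfies $L(f^2)\le\varphi^2$.
\end{proposition}

\begin{proof}
Let $\sigma=L(F\sum_j\ell_j^2)$. Since $L(f^2)\le\sigma$, we may assume that $\sigma>0$. Put $\rho_0=2^\kappa$ and $\rho_j=L(\ell_j^2)/\sigma$ for $j\ge1$. The constraints say that
\begin{equation}\label{eq:rho}
L(\ell_j^2v_{N-1}^2)/\sigma=\rho_{j-1}\qquad(1\le j\le k).
\end{equation}
We claim that $\rho_{j-1}\ge16^N$ implies $\rho_j\ge\rho_{j-1}^{N/2}$.

Fix $j$. The form $\langle P,P'\rangle=L(\ell_j^2PP')/\sigma$ is positive semidefinite on the span of the $v_i$ and $w_i$. By the definition of $\sigma$, we have $\langle w_i,w_i\rangle\le1$ and $\langle v_N,v_N\rangle\le1$. Let $n_i=\max(1,\langle v_i,v_i\rangle^{1/2})$, so that $n_N=1$. For $0<i<N$ we have the identity
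\[
v_i^2=v_{i-1}v_{i+1}+v_iw_{i-1}-v_{i-1}w_i .
\]
The Cauchy--Schwarz inequality gives $n_i^2\le2n_{i-1}n_{i+1}+n_i$. Considering $n_i\ge2$ and $n_i<2$ separately, we get $n_i^2\le4n_{i-1}n_{i+1}$. Thus the sequence $2^{i^2}n_i$ is log-convex. Comparing its terms of index $0$, $N-1$ and $N$ yields
\[
n_{N-1}\le2^{N-1}n_0^{1/N}.
\]
If $\rho_{j-1}\ge16^N$, then $n_{N-1}=\rho_{j-1}^{1/2}\ge4^N$ by \eqref{eq:rho}. Hence $n_0\ge n_{N-1}^{N/2}>1$, and $\rho_j=n_0^2\ge\rho_{j-1}^{N/2}$. This proves the claim.

Since $\kappa\ge4N$, induction gives $\rho_k\ge2^{E'}$. By (F2), $L(\ell_k^2)\le B$. So $\sigma\le B2^{-E'}\le\varphi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By Lemma \ref{le:int}, the instance \eqref{eq:inst} has type $(m,d,\tau)$. From \eqref{eq:N} and $\kappa\ge\tau/3$ we get $E'\ge48\kappa$ and $E'/16\ge\tau(N/96)^k\ge E$.

\textit{(i)} Proposition \ref{pr:thin} and the Cauchy--Schwarz inequality give $L(f)\ge-\varphi$ for every feasible functional. By (F1), every dual program has value at least $-\varphi$. An optimal solution $\lambda$ of any of them is therefore feasible for \eqref{D} and has $\lambda_1\ge-\varphi$.

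Take the point of the $k$th arc with $\theta^N=4\varphi$. This is allowed, because $E'/N\ge\kappa/2$ gives $\theta\le2^{1-\kappa/8}\le1/B$. At this point, \eqref{eq:curve} and Lemma \ref{le:ell} give
\[
f\le-2\varphi,\qquad\sum_{i\ge2}|h_i|\le2^\kappa B\theta^{2N-2}\le2^{2\kappa}\varphi^{3/2}.
\]
Feasibility now implies $\varphi\le\|\lambda\|\,2^{2\kappa}\varphi^{3/2}$. Hence $\log\|\lambda\|\ge E'/8-2\kappa\ge E'/16\ge E$.

\textit{(ii)} Only the bound $\max_X|f|\ge1$ remains to be shown. By Chebyshev's theorem, the leading coefficient of a univariate polynomial is bounded by its maximum modulus on $[-2,2]$. By induction on $r$, every nonzero element of $\Z[u]$ has maximum modulus at least $1$ on $[-2,2]^r$. This applies to $f$, and $a\ge2$.
\end{proof}

\section{Lower bounds 2: approximate solutions}\label{sec:approx}

We now use the variables $u=\pi(x)$ and the objective $f=u_1$. Put
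\[
a=\Big\lfloor\frac d{4r}\Big\rfloor\ge10,\qquad N=\Big\lfloor\frac{a^r-1}3\Big\rfloor,\qquad\nu=\frac1{4N},\qquad\gamma=2^{-\lfloor\tau/3\rfloor}.
\]
Rational data are called \emph{short} if they do not depend on $\tau$ and have bit size $d^{O(1)}$.

\subsection{Encoding a recurrence in a square}

Define $\xi\in\R^{N+1}$ by $\xi_0=\xi_1=\gamma$ and $\xi_j=\xi_{j-1}\xi_{j-2}$. Then $0<\xi_j\le\gamma^{2^{\lfloor j/2\rfloor}}$. Consider the quadratic form
\[
Q(y)=y_2^2+\sum_{j=0}^{N-3}(y_{j+3}-y_j)^2+y_{N-2}^2+y_{N-1}^2+y_N^2
\]
on $\R^{N+1}$. Since $\xi_j\xi_{j+3}=\xi_{j+2}^2$, the sum telescopes at $\xi$, and
\begin{equation}\label{eq:Q}
Q(\xi)=2\gamma^2+2\xi_N^2 .
\end{equation}
Let $G$ consist of $a$ equally spaced points from $-9/10$ to $9/10$, and let $Z=G^r$.

\begin{lemma}\label{le:nodes}
There are short weights $W_z>0$ with sum $1$ and short linear forms $A_z$, indexed by $z\in Z$, such that $Q=\sum_zW_zA_z^2$ and the following hold.
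\begin{enumerate}[(i)]
\item For $2\le j\le N$, there are nodes $z_j^\pm$ with forms $\nu(y_{j-1}\pm y_{j-2})$.
\item The nodes $z_N^\pm$ have weight $9/20$ and first coordinate $\pm9/10$.
\item Two nodes $z',z''$ with different first coordinates carry the zero form.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $z_N^\pm,z',z''$ first, and then the other nodes $z_j^\pm$, which receive the weight $1/(10a^r)$. Each $y_j$ is a signed sum of at most $N$ of the linear forms that are squared in $Q$. Thus $y_j^2\le NQ$ and $\|y\|_2^2\le2N^2Q$. The nodes in (i) therefore contribute at most $4\nu^2\|y\|_2^2\le Q/2$.

The rest of $Q$ is positive definite. Gaussian elimination writes it as a positive combination of $N+1$ squares of linear forms, with short data. After rescaling these forms, their weights are at most $1/(10a^r)$. Assign them to unused nodes, which is possible since $a^r\ge3N+1$. All remaining nodes, including $z'$ and $z''$, receive the zero form and share the remaining weight equally.
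\end{proof}

Let $\mathcal S$ be the space of polynomials of degree less than $2a$ in each $u_i$. For $0<\delta\le1/(20a)$, put
\[
Z'=\{z+\delta\varsigma\mid z\in Z,\ \varsigma\in\{\pm1\}^r\},\qquad q_0=\prod_{g\in G}\big((u_1-g)^2-\delta^2\big).
\]
Let $(l_p)_{p\in Z'}$ be the Lagrange basis of $\mathcal S$. In one variable $T$, the basis polynomial of the point $g\pm\delta$ is
\[
\frac{T-g\pm\delta}{\pm2\delta}\prod_{g'\in G\setminus\{g\}}\frac{(T-g')^2-\delta^2}{(g-g')(g-g'\pm2\delta)} .
\]
Up to an error $B\delta$, with $B$ independent of $\delta$, it equals $1/2$ at $g$ and $0$ at the other points of $G$. Taking products, we can fix a short $\delta$ such that
\begin{equation}\label{eq:pos}
\sum_zW_zl_p(z)+s\big(l_p(z_N^+)-l_p(z_N^-)\big)\ge1/B\qquad(p\in Z',\ |s|\le2/5).
\end{equation}
Here we used that the modified weights $9/20\pm s$ are at least $1/20$.

For $y\in\R^{N+1}$, let $\phi_y$ be the polynomial of degree less than $a$ in each variable with $\phi_y(z)=A_z(y)$ for all $z\in Z$. Then $\phi_y^2\in\mathcal S$. For $v\in\mathcal S$ and $2\le j\le N$, put
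\[
\rho_j(v)=\frac{v(z_j^+)-v(z_j^-)}{4\nu^2}-c_j\big(v(z')-v(z'')\big),
\]
where $c_j$ is chosen so that $\rho_j(u_1)=0$. We also have $\rho_j(1)=0$ and $\rho_j(\phi_y^2)=y_{j-1}y_{j-2}$. For $\alpha\in\R$ and $v\in\mathcal S$, define
\[
P_{\alpha,v}=\alpha q_0^2+2q_0\phi_y+v,\qquad\text{where }y=(\alpha\gamma,\alpha\gamma,\rho_2(v),\dots,\rho_N(v)).
\]
The map $(\alpha,v)\mapsto P_{\alpha,v}$ is linear. It is injective, because $P_{\alpha,v}=v$ on $Z'$ and $\alpha$ is the coefficient of $u_1^{4a}$. Its image $V$ contains
\[
1=P_{0,1},\qquad f=P_{0,u_1},\qquad q^2=P_{1,\phi_\xi^2},\quad\text{where }q=q_0+\phi_\xi .
\]
Define linear forms on $V$ by
\[
\chi(P_{\alpha,v})=v(z_N^+)-v(z_N^-),\qquad\beta_s(P_{\alpha,v})=\sum_zW_zv(z)+s\chi(P_{\alpha,v})-2\gamma^2\alpha .
\]
Put $\eta=4\nu^2\xi_N$ and $s^*=-\xi_N/(2\nu^2)$. Lemma \ref{le:nodes} and \eqref{eq:Q} give
\begin{equation}\label{eq:values}
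\chi(q^2)=\eta,\quad\chi(f)=\tfrac95,\quad\beta_s(q^2)=\eta(s-s^*),\quad\big|\beta_s(f)-\tfrac95s\big|\le\tfrac9{100}.
\end{equation}

\subsection{Representing measures}

\begin{lemma}\label{le:quad}
Let $u^*=(1,0,\dots,0)$. There are zeros $\tilde p\in[-1,1]^r$ of $q$, indexed by $p\in Z'$, such that the evaluations at $u^*$ and at the $\tilde p$ form a basis of $V^*$. Moreover, $|q(u^*)|\ge1/B$, and for $|s|\le2/5$ there are $w_p>0$ with
\begin{equation}\label{eq:quad}
\beta_s(P)=\frac{\eta(s-s^*)}{q(u^*)^2}P(u^*)+\sum_pw_pP(\tilde p)\qquad(P\in V).
\end{equation}
\end{lemma}

\begin{proof}
On the cube we have $|\phi_\xi|\le B\gamma$. Also $q_0(u^*)\ge20^{-2a}$, which gives the bound on $q(u^*)$. At the two points $p\pm\sqrt\gamma\,e_1$, the polynomial $q_0$ has opposite signs and modulus at least $\sqrt\gamma\,\delta^{2a-1}>B\gamma$. So $q$ has a zero $\tilde p$ between them.

The polynomials $E_p=P_{0,l_p}$ are short, and together with $q^2$ they form a basis of $V$. The matrix $(E_p(p'))_{p,p'}$ is the identity, so $(E_p(\tilde p'))_{p,p'}$ is within $B\sqrt\gamma$ of the identity in operator norm. Since $q^2$ vanishes at the $\tilde p$ but not at $u^*$, the evaluations form a basis of $V^*$.

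Expand $\beta_s$ in this basis. Testing on $q^2$ gives the coefficient at $u^*$, whose modulus is at most $B\gamma$. Testing on the $E_p$ then gives $|w_p-\beta_s(E_p)|\le B\sqrt\gamma$. By \eqref{eq:pos}, $\beta_s(E_p)\ge1/B$, so $w_p>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
The kernel of $\chi$ in $V$ has dimension $m=(2a)^r\le d^r$. Choose a basis $h_1,\dots,h_m$ of it that consists of $h_1=1$, the polynomial $P_{1,0}$ and short polynomials $P_{0,v}$. Put $b_i=\beta_0(h_i)$. Then $b_1=1$, and $\beta_s(h_i)=b_i$ for all $s$. The degrees are at most $4ra\le d$. After clearing denominators in each pair $(h_i,b_i)$ with $i\ge2$, the data are integers bounded by $B\gamma^{-2}\le2^\tau$. For $s=0$, formula \eqref{eq:quad} writes $b$ as a strictly positive combination of vectors of $h(X)$ that span $\R^m$. Thus $b\in\inte K$.

By \eqref{eq:values}, $f-\frac9{5\eta}q^2$ is a linear combination of the $h_i$. In particular $\deg q\le t_{\min}$, and the coefficients of this combination are feasible for every dual program, with objective $\beta_{s^*}(f)$. For $s=s^*$, formula \eqref{eq:quad} gives a feasible measure with the same objective, once its atoms are lifted to $X$. So all dual programs have the value $\beta_{s^*}(f)\ge-1/10$.

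Now let $\lambda$ be feasible and within $2/5$ of this value, so that $b\cdot\lambda\ge-1/2$. The polynomial $P=f-\sum_i\lambda_ih_i\in V$ is nonnegative on the cube. Taking $s=-2/5$ in \eqref{eq:quad} and \eqref{eq:values}, we obtain
\[
-B\xi_NP(u^*)\le\beta_{-2/5}(P)=\beta_{-2/5}(f)-b\cdot\lambda\le-\tfrac{63}{100}+\tfrac12 .
\]
Hence $P(u^*)\ge1/(B\xi_N)$. On the other hand, $P(u^*)\le1+B2^\tau\|\lambda\|$. Therefore
\[
\log\|\lambda\|\ge\lfloor\tau/3\rfloor\,2^{\lfloor N/2\rfloor}-2\tau\ge\tau2^{cd^r}
\]
for $d\ge C$.
\end{proof}

\section{Applications of main results}\label{sec:apps}

For an instance, consider $\log\max(1,\|\lambda\|)$, where $\lambda$ is an optimal solution of \eqref{D} of least norm. Let $\Lambda_X(m,d,\tau)$ be the largest value of this quantity over the instances of type $(m,d,\tau)$. The three theorems give the following.

\begin{corollary}
Let $d\to\infty$ with $\tau\ge d^C$. For every fixed $m\ge2$ we have $\Lambda_X(m,d,\tau)=\Theta(\tau d^{r(m-1)})$, with constants depending also on $m$. Moreover,
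\[
\sup_m\Lambda_X(m,d,\tau)=\tau2^{\Theta(d^r)}.
\]
Both statements remain true if \eqref{D} is replaced by \eqref{Dt}, for any choice of $t\ge t_{\min}$ in each instance.
\end{corollary}

The applications in \cite{HMS} take place on balls and products of spheres. The unit ball of $\R^n$ satisfies Assumption \ref{ass}(ii) with $r=n$. On $[-1,1]$, Theorem \ref{th:approx} holds with $f=x$. Thus, bounding the mean of a probability distribution to within $2/5$ of the best bound can require multipliers that are doubly exponential in the degree of the moment constraints.

A product $\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_s-1}$ with all $n_l\ge2$ satisfies Assumption \ref{ass}(i) with $R=s+1$ and $r=\sum_l(n_l-1)$, by \cite[Appendix A.3]{HMS}. Here $g_1-1$ is the sum of the sphere equations, so omitting $g_1$ does not change $\mathcal C_t$. Our bounds therefore also apply to the hierarchy of \cite[Corollary 6.1]{HMS}.

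\section{Conclusion and perspectives}\label{sec:concl}

On a fixed support set, the optimal multipliers provided by the relative interior condition have, in the worst case, $\tau\,\Theta(d^r/m)^{m-1}$ digits before the binary point, for $2\le m\le cd^r$ and $\tau\ge d^C$. Three questions remain. Our lower bounds need $\tau\ge d^C$, and we do not know the sharp order for bounded coefficients. For a constant additive error, we determined the worst case only when $m$ is unrestricted. Finally, the constraint polynomials in our examples are designed for the purpose. The lower bounds therefore do not cover the specific constraints of the quantum and tensor problems in \cite{HMS}, for which smaller bounds may hold.

\end{document}
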